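# Sixth Order Is Optimal for Three-Index Certificates of Information Surplus

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can matrix calculations certify that two noisy parameter groups reveal more about a fact together than separately? A recent certificate, evaluated on the Gram matrices of a finite table of states, has error $O(t^3)$ at low signal-to-noise ratio $t$. It belongs to the class of programs that manipulate arrays with three state indices. We give a closed-form certificate in this class, with the same cubic operation count, that is never weaker and has error $O(t^6)$. An explicit 32-state table shows that no three-index certificate has higher order. For every $k\ge2$, the optimal order with $k$ indices is exactly the least number of edges in a graph of treewidth at least $k$. The obstruction also affects the sign: at every noise level, two tables that look identical to all $k$-index programs can have surpluses of opposite sign. With large tables and high signal-to-noise ratio, these surpluses can approach $+1$ and $-1$ bit. For unrestricted algorithms, deciding the sign is #P-hard at every fixed rational noise level, when exponentially small surpluses are allowed.

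## 1 Introduction

Anonymous (2027) trains a transformer on every assignment of a few binary facts and observes two parameter groups through Gaussian noise. The *information surplus* is the information about one fact in the pair, less the information in each group alone. That paper certifies a positive surplus using determinants, inverses and entrywise exponentials of Gram matrices. Its bound has third-order error at low signal-to-noise ratio (SNR), and it can miss a positive surplus when the signal is strong. We ask how much of this loss a better certificate could remove.

We measure a certificate by its *width*, the number of state indices that it handles at once. Pairwise-distance bounds have width two, and matrix algebra has width three. We place no limit on the length of the calculation or on the scalar functions it uses.

Let $e_k$ be the least number of edges in a graph of treewidth at least $k$. For $k\ge2$, we prove that the best error order at width $k$ is exactly $e_k$ (Theorem 1). Widths two, three and four therefore reach orders 3, 6 and 10. At width three, a short formula attains the optimum (Proposition 1).

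The lower bound uses two sources that differ in one global parity. An exact identity expresses their information difference through a high derivative of $x\ln x$, whose sign is constant. This gives indistinguishable tables with opposite surplus signs at every noise level. At high SNR we amplify the difference to almost the whole range $[-1,1]$ bit (Theorem 2). A variant of the construction puts a permanent in the leading coefficient, so the exact sign problem is #P-hard without any width restriction (Theorem 3).

## 2 Related work

The closest work is Anonymous (2027), whose decomposition into Gaussian terms and entropy deficits we reuse. Other mixture-entropy bounds use pairwise quantities (Kolchinsky & Tracey, 2017; Lee, 2026) or buy accuracy with increasing computation (Moshksar & Khandani, 2016; Joudeh & Škorić, 2025). We know of no earlier limit on the accuracy of all bounds of a given width, and no earlier hardness result for the sign of the surplus.

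Low-SNR expansions are well studied (Guo et al., 2011). Nguyen (2023) used the replica method to obtain an all-orders formula indexed by multigraphs. Lemma 3 is that expansion in Gram form, with a proof and the remainder estimate that we need.

Our programs follow the tensor language of Geerts & Reutter (2022), which corresponds to the Weisfeiler–Leman hierarchy. The parity gadget is due to Cai et al. (1992). Our indistinguishability proof adapts the bijective game of Hella (1996) and the treewidth strategy of Dawar & Richerby (2007). Dvořák (2010) and Roberson (2022) study homomorphism counts in this setting. Our contribution is to determine how the hidden parity changes mutual information, and what this implies for certification.

## 3 Problem formulation

**Tables and surplus.** Information is in nats. A *table* consists of $n$ states, a balanced label $f(a)\in\{\pm1\}$, and vectors $x_1(a),x_2(a)$ with Gram matrices $G_1,G_2$. For a uniform state $U$ and independent standard Gaussian noises, put $F=f(U)$, $Y_i=\sqrt t\,x_i(U)+Z_i$, and

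$$\Delta=I(F;Y_1,Y_2)-I(F;Y_1)-I(F;Y_2)\in[-\ln2,\ln2].$$

A table is *normalized* if $\mathbb E x_i(U)=0$ and $\mathbb E\|x_i(U)\|^2=1$. Normalized tables give the channel of Anonymous (2027), with noise scale $\rho=1/t$. The experiment there uses $\rho=8$.

For a finitely supported vector $X$, let $\Phi(x)=x\ln x$ and

$$L(z)=\mathbb E\,e^{\sqrt t\langle X,z\rangle-t\|X\|^2/2},\qquad D(X)=\mathbb E\,\Phi(L(Z)).$$

These are the likelihood ratio and the divergence of $Y=\sqrt tX+Z$ against pure noise. Hence

$$I(F;Y)=\mathbb E_F D(X\mid F)-D(X).\tag{1}$$

**Definition 1 (Width and order).** A program of *width* $k\ge2$ operates on real arrays indexed by $k$-tuples of states $(a_1,\dots,a_k)$. It starts from the arrays $f(a_p)$, $\mathbf 1[a_p=a_q]$ and $G_i(a_p,a_q)$. Each step either applies an arbitrary function entrywise to finitely many arrays or sums an array over one index. The output has been summed over all indices. The program may depend on $n$ and $t$.

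It is a *certificate* if its output satisfies $B\le\Delta$ on all normalized tables. It has *order* $m$ if $\Delta-B=O(t^m)$ as $t\to0$ on each of them.

Width three includes matrix products, traces and restriction to a class. It includes eigenvalues and determinants by Newton's identities, and inverses by the Cayley–Hamilton theorem. Maxima are available because they are functions of power sums. In particular, the bound $B_F$ of Anonymous (2027) has width three.

**Indistinguishable tables.** A *structure* is a finite set with a list of matrices indexed by it; labels are stored on a diagonal. A *$k$-link* between two structures is a nonempty relation between their $k$-tuples with two properties:

1. Related tuples have the same equality pattern and the same matrix entries.
2. For each related pair and each position, there is a bijection $\pi$ between the sets such that placing $c$ and $\pi(c)$ in that position gives a related pair for every $c$.

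**Lemma 1 (Links).** *(a) A width-$k$ program has the same output on $k$-linked tables.*

*(b) Suppose $\Omega_j$ and $\Omega'_j$ are $k$-linked for each $j\ge1$, and $\Omega_0$ is a finite set. Equip $\Omega_0\times\prod_j\Omega_j$ and $\Omega_0\times\prod_j\Omega_j'$ with matrices whose entries are common functions of the $\Omega_0$ coordinates and the corresponding factor entries. Then these products are $k$-linked.*

*Proof.* For (a), every array takes equal values on related tuples, by induction on the steps. Property 1 starts the induction and property 2 handles sums. For (b), relate tuples that agree in $\Omega_0$ and are related in every factor, and use product bijections. □

## 4 Certificates of higher order

Both constructions rest on one polynomial estimate.

**Lemma 2.** *If $W>-1$ has mean zero and finite moments, then for $q\ge2$,*

$$0\le\mathbb E\Phi(1+W)-\sum_{j=2}^{2q-1}\frac{(-1)^j\,\mathbb EW^j}{j(j-1)}\le\frac{\mathbb EW^{2q}}{2q-1}.$$

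*Proof.* For $j\ge2$,

$$\Phi^{(j)}(x)=(-1)^j(j-2)!\,x^{1-j}.\tag{2}$$

The Taylor remainder is therefore $\frac{W^{2q}}{2q-1}\int_0^1\big(\frac{1-s}{1+sW}\big)^{2q-1}ds$, and the integrand lies in $[0,1]$. □

### 4.1 A closed-form sixth-order bound

Consider a mixture $P=\frac1n\sum_a\mathcal N(\mu_a,I)$ with centered means of covariance $V$. Put $Q=\mathcal N(0,I+V)$ and $d=D_{\rm KL}(P\|Q)$. Anonymous (2027, eq. 14) writes

$$\Delta=\Delta_G-d_{12}+d_1+d_2+\mathbb E_F\,[d_{12|F}-d_{1|F}-d_{2|F}].\tag{3}$$

The subscripts identify the nine mixtures involved, and $\Delta_G$ is obtained by replacing each mixture entropy by that of its $Q$. The bound $B_F$ uses $0\le d\le\ln\int p^2/q$.

To improve these estimates, we move variance from the noise into the means. For $c\ge1$ with $(c-1)V\prec I$, set

$$P_c=\frac1n\sum_a\mathcal N\big(\sqrt c\,\mu_a,\;I-(c-1)V\big),\qquad J_{j,c}=\int\frac{p_c^{\,j}}{q^{\,j-1}}.$$

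Write $S=I+V$, $C=I-(c-1)V$ and $T=I+(1+(j-1)c)V$. Each term of the expanded integral is Gaussian, with precision $jC^{-1}-(j-1)S^{-1}=TC^{-1}S^{-1}$. Completing the square gives

$$J_{j,c}=\frac{(\det S)^{j/2}}{n^j(\det C)^{(j-1)/2}(\det T)^{1/2}}\sum_{a_1,\dots,a_j}\exp\Big[\frac c2\sum_{l,l'}\mu_{a_l}^{\mathsf T}SC^{-1}T^{-1}\mu_{a_{l'}}-\frac c2\sum_l\mu_{a_l}^{\mathsf T}C^{-1}\mu_{a_l}\Big].\tag{4}$$

This depends only on the Gram matrix $G$ of the means. Indeed, $\mu_a^{\mathsf T}h(V)\mu_b=[G\,h(G/n)]_{ab}$, and $\det h(V)=\det h(G/n)$ when $h(0)=1$. Define

$$\tau=\frac{J_{2,1}-1}2-\frac{J_{3,1}-3J_{2,1}+2}6,\qquad \ell=\max\{0,\tau\},\qquad u=\min\Big\{\ln J_{2,1},\ \tau+\frac{(J_{2,3}-1)^2}3\Big\},$$

with $J_{2,3}=\infty$ unless $V\prec I/2$.

**Proposition 1 (Sixth-order certificate).** *For every normalized table and $t>0$, the quantity*

$$\boxed{B^*=\Delta_G-u_{12}+\ell_1+\ell_2+\mathbb E_F\,[\ell_{12|F}-u_{1|F}-u_{2|F}]}$$

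*satisfies $B_F\le B^*\le\Delta$. It has width three and takes $O(n^3)$ arithmetic operations, exponentials and logarithms, given the Gram matrices. If the centered means of all nine mixtures have norm at most $R$, and $6R^2\le1$, then*

$$\Delta-B^*\le2(6R^2)^6.$$

*In particular, $\Delta-B^*=O(t^6)$.*

*Proof.* The width and cost follow from (4). Put $W_c=p_c/q-1$, and take norms under $Q$. Lemma 2 gives $0\le d-\tau\le\|W_1\|_4^4/3$.

Let $O_\theta$ be the Ornstein–Uhlenbeck operator for $Q$ with correlation $\theta$. Its Markov kernel is reversible. For $\theta^2c\ge1$, comparing component means and covariances shows that it sends $P_c$ to $P_{\theta^2c}$. Thus $O_\theta W_c=W_{\theta^2c}$. Hypercontractivity (Nelson, 1973) states that $\|O_{1/\sqrt3}\,g\|_4\le\|g\|_2$. Consequently,

$$0\le d-\tau\le\|W_3\|_2^4/3=(J_{2,3}-1)^2/3.\tag{5}$$

So $0\le\ell\le d\le u\le\ln J_{2,1}$, and (3) gives $B_F\le B^*\le\Delta$.

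For the error, take $c=1/(2R^2)\ge3$. The eigenvalues $v_i$ of $V$ satisfy $\sum_i cv_i\le1/2$. By convexity, $J_{2,c}$ is at most its largest single-component value. That value is the diagonal term of (4), with exponent $c\mu_a^{\mathsf T}T^{-1}\mu_a\le1/2$. Hence

$$J_{2,c}\le e^{1/2}\prod_i\Big(1-\frac{c^2v_i^2}{(1+v_i)^2}\Big)^{-1/2}\le\frac{2e^{1/2}}{\sqrt3}<2.$$

Thus $\|W_c\|_2\le1$. Since $P_c$ and $Q$ share their first two moments, $W_c$ has no Hermite component of degree below three. The operator $O_\theta$ multiplies degree $j$ by $\theta^j$, so $\|W_3\|_2^2\le(3/c)^3=(6R^2)^3$. Apply (5) to the deficits in (3), whose weights total six. □

The four mixtures that need $u$ all have $\operatorname{tr}V\le2t$. The condition $V\prec I/2$ therefore holds for them whenever $\rho>4$, including at $\rho=8$.

### 4.2 A bound for each width

Let $X_1,X_2,\dots$ be independent copies of $X$, and define

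$$\Pi_m(t)=\sum_{j=2}^{2m+1}\frac{(-1)^j}{j(j-1)}\sum_K\mathbb E\prod_{u<v}\frac{(t\langle X_u,X_v\rangle)^{K_{uv}}}{K_{uv}!}.\tag{6}$$

Here $K$ ranges over loopless multigraphs on $\{1,\dots,j\}$ with at most $m$ edges and no isolated vertex, and $K_{uv}$ is an edge multiplicity.

**Lemma 3 (Expansion with remainder).** *If $m\ge1$, $\|X\|\le R$ and $y=2(m+1)^2R^2t\le1$, then $|D(X)-\Pi_m(t)|\le2y^{m+1}$.*

*Proof.* Gaussian integration gives $\mathbb EL^j=\mathbb E\exp(t\sum_{u<v\le j}\langle X_u,X_v\rangle)$. Expand the exponential. By inclusion–exclusion, $\mathbb E(L-1)^j$ is the inner sum in (6) without the limit on edges. For $j\le2m+2$, its terms with more than $m$ edges have total absolute value at most $\sum_{i>m}y^i/i!\le y^{m+1}$. When $j=2m+2$, all terms are of this kind. Apply Lemma 2 with $q=m+1$, using $\sum_j1/(j(j-1))\le1$. □

## 5 Tables that certificates cannot separate

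### 5.1 Parity sources

Let $H=(\mathcal V,E)$ be a connected simple graph with $r$ vertices and minimum degree at least two. Give each edge $e$ its own coordinate vector, of length $w_e>0$. The *arms* of a vertex are the vectors of its incident edges. In Section 6 only, each vertex also has one *extra arm*, orthogonal to all edge coordinates.

Fix signs $s\in\{\pm1\}^{\mathcal V}$. A state is a vertex $v$ together with signs $\sigma_\alpha$ on its arms whose product is $s_v$. Its vector is $\sum_\alpha\sigma_\alpha\alpha$. States are uniform, and $p_v$ denotes the probability of vertex $v$. Call $\kappa=\prod_v(-s_v)$ the *parity* of the source. For $H=K_4$ with unit weights, the source consists of four tetrahedra in $\mathbb R^6$, and negating one tetrahedron changes its parity.

Averaging over the allowed signs gives $L_s=A+\sum_vs_vA_v$, where

$$A=\sum_vp_v\prod_{\alpha\text{ at }v}e^{-t\|\alpha\|^2/2}\cosh\big(\sqrt t\langle\alpha,z\rangle\big),\qquad A_v=p_v\prod_{\alpha\text{ at }v}e^{-t\|\alpha\|^2/2}\sinh\big(\sqrt t\langle\alpha,z\rangle\big).$$

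Fix an edge $e_0$, and multiply its coordinate by an independent sign of mean $b$. The likelihood ratio becomes $A+\sum_vb_vs_vA_v$, where $b_v=b$ at the ends of $e_0$ and $b_v=1$ elsewhere.

**Lemma 4 (Exact effect of parity).** *The divergence of this source depends only on $\kappa$ and $|b|$. Denote it by $D_\kappa(b)$ and put $g=D_+-D_-$. For $0\le b\le1$,*

$$\boxed{g(b)=\frac{(r-2)!}{2^{r-1}}\;\mathbb E\Big[\prod_vA_v\int_{\prod_v[-b_v,b_v]}\Big(A+\sum_vy_vA_v\Big)^{1-r}dy\Big].}\tag{7}$$

*In particular $g(0)=0$. Without extra arms, $g$ is strictly increasing on $[0,1]$ for every $t>0$. If there are $2m$ vertex–arm incidences, then as $t\to0$,*

$$g(1)=2(r-2)!\prod_vp_v\cdot\mathbb E\prod_v\prod_{\alpha\text{ at }v}\langle\alpha,Z\rangle\cdot t^m+o(t^m).\tag{8}$$

*Proof.* Reflecting an edge coordinate preserves the noise law and negates $s$ at both ends of the edge. Since $H$ is connected, such reflections connect any two sign patterns of equal parity. Reflecting $e_0$ also has the effect of negating $b$. This proves the first claim.

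For fixed $z$, put $h(y)=\Phi(A+\sum_vy_vA_v)$ on $[-1,1]^r$. The argument of $\Phi$ is a convex combination of the $L_s(z)$. It is therefore at least $e^{-\sqrt tR\|z\|-tR^2/2}$, where $R$ bounds the norms of the state vectors. The fundamental theorem of calculus, applied in each variable, gives

$$\sum_s\Big(\prod_vs_v\Big)h\big((b_vs_v)_v\big)=\int_{\prod_v[-b_v,b_v]}\partial_1\cdots\partial_rh\,dy.$$

The left side has expectation $(-1)^r2^{r-1}g(b)$. Substituting (2) on the right proves (7).

Without extra arms, every edge contributes its hyperbolic sine twice to $\prod_vA_v$. The integrand of (7) is then positive almost surely, and its domain grows with $b$.

Finally, divide (7) by $t^m$ and let $t\to0$. The bound above and $|\sinh x|\le|x|e^{|x|}$ dominate the integrand by a polynomial in $\|Z\|$ times $e^{O(\|Z\|)}$. Dominated convergence gives (8). □

**Lemma 5 (Parity is hidden).** *If $H$ has treewidth at least $k$, then two sources without extra arms and of opposite parity are $k$-linked. The link preserves the matrix $x_e(a)x_e(a')$ of each edge coordinate separately.*

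*Proof.* Seymour & Thomas (1993) show that $H$ has a *haven*: for each set $S$ of at most $k$ vertices, a component $\beta(S)$ of $H-S$, with $\beta(S)\subseteq\beta(S')$ whenever $S'\subseteq S$.

Let $s,s'$ be the two sign patterns. Say that $\gamma\in\{\pm1\}^E$ has *defect* $w$ if the equation $s'_v=s_v\prod_{e\ni v}\gamma_e$ fails exactly at $v=w$. Such a $\gamma$ exists for every $w$, because $H$ is connected and the parities differ. Negating $\gamma$ along a path from $w$ moves the defect to the other end.

Relate the tuples $(v_p,\sigma_p)_{p\le k}$ and $(v_p,\gamma\sigma_p)_{p\le k}$ whenever $\gamma$ has its defect $w$ in $\beta(\{v_1,\dots,v_k\})$. The second tuple consists of valid states. Applying a common $\gamma$ preserves equalities and the stated matrices.

Now free one position, and let $S'$ be the set of vertices in the other positions. Then $w\in\beta(S')$. For each vertex $v$, choose a path inside $\beta(S')$ from $w$ to $\beta(S'\cup\{v\})$. Negate $\gamma$ along it to obtain $\gamma_v$. No edge of the path meets $S'$, so the other positions are unaffected. The map $\pi(v,\sigma)=(v,\gamma_v\sigma)$ is the required bijection. □

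### 5.2 The exact order

Recall that $e_k$ is the least number of edges in a graph of treewidth at least $k$. The triangle and $K_4$ give $e_2=3$ and $e_3=6$. The excluded minors for treewidth three have 10, 12, 12 and 15 edges (Arnborg et al., 1990), so $e_4=10$. Cubic expanders have linear treewidth (Grohe & Marx, 2009), so $e_k=\Theta(k)$.

**Theorem 1 (Optimal order and sign failure).** *Let $k\ge2$.*

*(a) There is a width-$k$ certificate of order $e_k$.*

*(b) There is a normalized table and a constant $c_k>0$ such that every width-$k$ certificate has, on this table,*

$$\Delta-B\ge(c_k+o(1))\,t^{e_k}\qquad(t\to0).$$

*(c) For every $t>0$, there are $k$-linked normalized tables with $\Delta_+=-\Delta_->0$. Every width-$k$ certificate is negative on both.*

*For $k=3$, the tables in (b) and (c) have 32 states, and $c_3=1/3125$.*

*Proof.* (a) Take $m=e_k-1$. Every multigraph in (6) has a tree decomposition with bags of size at most $k$. Summing out vertices along this decomposition, and reusing indices, evaluates its term at width $k$.

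Let $R$ be the largest joint norm, and let $y$ be as in Lemma 3. By (1), $\Delta$ is a combination of divergences with total absolute weight six. If $y\le1$, replace each divergence by $\Pi_m$ and subtract $12y^{m+1}$. Otherwise output $-\ln2$. Lemma 3 gives both soundness and the order.

(b) Choose $H$ with $e_k$ edges, treewidth at least $k$, and no isolated vertices. By minimality it is connected and has minimum degree at least two.

Draw a parity state and an independent fair sign $F$. Let $\xi_2$ be $F$ times the coordinate $e_0$, and let $\xi_1$ consist of the other coordinates. Both have mean zero, and each alone is independent of $F$. Choose the edge weights so that $\mathbb E\|\xi_i\|^2=1$. For $\lambda\in[0,1]$, define a normalized table $\mathcal T_\kappa(\lambda)$ by

$$x_i=\big(\sqrt{1-\lambda^2}\,\xi_i,\ \lambda F\big),\qquad i=1,2.$$

The two parities give $k$-linked tables, by Lemmas 5 and 1(b).

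At $\lambda=0$, the separate informations vanish, and (1) gives $\Delta_\kappa=D_\kappa(1)-D_\kappa(0)$. Hence $\Delta_+-\Delta_-=g(1)$. Any width-$k$ certificate satisfies

$$B(\mathcal T_+)=B(\mathcal T_-)\le\Delta_-=\Delta_+-g(1).$$

Equation (8) proves (b), with $c_k=2(r-2)!\prod_vp_v\prod_ew_e^2$. For $K_4$, each coordinate is nonzero with probability $1/2$. Take $w_{e_0}^2=2$ and $w_e^2=2/5$ otherwise. Then $c_3=4\cdot4^{-4}\cdot2\cdot(2/5)^5=1/3125$.

(c) Split $Y_i=(Y_i',Y_i'')$ according to the two parts of $x_i$. Each $Y_i'$ is independent of $(F,Y_i'')$, and $Y_1'',Y_2''$ are independent given $F$. The chain rule gives

$$\Delta_\kappa=I(F;Y'\mid Y'')-I(Y_1'';Y_2'').$$

Put $b=\mathbb E[F\mid Y'']\in(-1,1)$. The law of $b$ and the second term do not depend on $\kappa$. The first term is $D_\kappa(1)-\mathbb ED_\kappa(|b|)$, evaluated at SNR $t(1-\lambda^2)$. By Lemma 4,

$$\Delta_+-\Delta_-=g(1)-\mathbb Eg(|b|)>0\qquad(0\le\lambda<1).$$

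The sum $\Delta_++\Delta_-$ is continuous in $\lambda$. It is positive at $\lambda=0$, where $\Delta_+>\Delta_-\ge0$. It is negative at $\lambda=1$, where each term equals $-I(Y_1'';Y_2'')$. Choose $\lambda\in(0,1)$ at which it vanishes. □

### 5.3 Hiding a whole bit

At high SNR, the small difference between the parities can decide whether a bit is readable at all.

**Theorem 2 (Almost maximal ambiguity).** *For every $k\ge2$ and $\varepsilon>0$, there are an SNR $t$ and two $k$-linked normalized tables with*

$$\Delta_+\ge\ln2-\varepsilon,\qquad\Delta_-\le-\ln2+\varepsilon.$$

*For fixed $\varepsilon$, they have at most $\exp(\exp(O(k)))$ states.*

On the first table, every width-$k$ certificate is thus within $\varepsilon$ of the trivial bound $-\ln2$, although the surplus is within $\varepsilon$ of its maximum.

*Proof.* Take a connected cubic graph of treewidth at least $k$ with $r=O(k)$ vertices. Use unit weights and, for now, unit SNR. Let $\delta=g(1)>0$, let $\theta$ be the midpoint of $D_-(1)$ and $D_+(1)$, and put $M=\lceil e^{N\theta}\rceil$ for a large integer $N$.

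Define a random encoding $\mathcal C_\kappa$ of a sign into $M$ blocks. Input $-1$ gives zero in every block. Input $+1$ fills one uniformly chosen block with $N$ independent vectors from the source of parity $\kappa$, and leaves the rest zero.

Let $\Lambda$ be the likelihood ratio of a noisy filled block against noise. In a filled block, $\ln\Lambda$ is a sum of $N$ independent terms of mean $D_\kappa(1)$. Their variance is $O(r)$, because $|\ln L(z)|\le\sqrt3\|z\|+3/2$. So $\ln\Lambda$ deviates from its mean by at least $N\delta/4$ with probability at most $\eta=O(r/(N\delta^2))$.

For $\kappa=+$, test whether some block has $\ln\Lambda>N(\theta+\delta/4)$. The miss probability is at most $\eta$. By Markov's inequality and a union bound, the false-alarm probability is at most $2e^{-N\delta/4}$.

For $\kappa=-$, use the truncation argument from soft covering (Wyner, 1975). The likelihood ratio between the two inputs is the average $\bar\Lambda$ over blocks. Split $\Lambda$ according to whether it exceeds $e^{N(\theta-\delta/4)}$. Under pure noise, the upper part has mean at most $\eta$, and the lower part has second moment at most $e^{N(\theta-\delta/4)}$. Therefore

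$$\mathbb E|\bar\Lambda-1|\le2\eta+e^{-N\delta/8}.$$

As $N\to\infty$, the input of $\mathcal C_+$ becomes decodable, while the information carried by $\mathcal C_-$ tends to zero.

Take independent fair signs $F,K$ and four independent encodings, and set

$$x_1=\big(\mathcal C_\kappa(K),\ \mathcal C_{-\kappa}(F)\big),\qquad x_2=\big(\mathcal C_\kappa(KF),\ \mathcal C_{-\kappa}(F)\big).$$

For $\kappa=+$, the first part of either group is independent of $F$ and the second part jointly, so $I(F;Y_i)\to0$. Together the groups reveal $K$ and $KF$, so $\Delta_+\to\ln2$. For $\kappa=-$, each group reveals $F$, so $\Delta_-\to-\ln2$.

A state consists of $F$, $K$, four block indices and $4N$ parity states. The tables are therefore $k$-linked by Lemma 1(b). The two groups have the same total variance $S^2$, and by Lemma 1(a) it is the same in both tables. Center the groups, divide by $S$, and take $t=S^2$. This preserves the surplus. It also preserves the link, since the new Gram entries are computed at width two.

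For the size, restrict (7) to the event that all $|Z_e|$ lie in $[1,2]$. This event has probability $e^{-O(r)}$. On it, $\prod_vA_v\ge r^{-r}e^{-3r/2}$ and $A+\sum_vy_vA_v\le e^6$. Thus $\delta\ge(r-2)!\,r^{-r}e^{-O(r)}=e^{-O(r)}$, and $N=e^{O(r)}$ suffices. There are $4M^4(4r)^{4N}$ states, and $\theta\le3/2$ by convexity of divergence. □

## 6 Hardness of the sign

An algorithm with no width restriction can tell the two parities apart. Extra arms make the sign of their information difference hard to compute even when both parities are known.

**Theorem 3.** *Fix a rational $\rho>0$. Given the labels and rational Gram matrices of a normalized table, deciding whether $\Delta>0$ at $t=1/\rho$ is #P-hard under polynomial-time Turing reductions. This holds under the promise $|\Delta|\ge2^{-\mathrm{poly}(n)}$. Unless the polynomial hierarchy collapses, no sound polynomial-time verifier accepts a polynomial-length proof for every positive instance.*

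*Proof.* Let $Q$ be an $N\times N$ zero–one matrix with $N\ge2$, and let $1\le\nu\le N!$ be an integer. We encode the question whether $\operatorname{per}Q\ge\nu$.

**A permanent in the leading coefficient.** Let $H$ be the cycle on $r=2N$ vertices, with unit weights. Give it extra arms with the positive semidefinite Gram matrix

$$\begin{pmatrix}NI&Q\\Q^{\mathsf T}&NI\end{pmatrix}.$$

The states have squared norm $R^2=N+2$, and $m=3N$ in (8). By Wick's formula, the expectation in (8) is the sum, over perfect matchings of the extra arms, of the products of their inner products. This sum is $\operatorname{per}Q$. With $c=2(r-2)!\,r^{-r}$, we get $g(1)=c\operatorname{per}(Q)\,t^m+o(t^m)$.

By Lemma 3, the polynomials $\Pi_m$ of the two parities must differ by exactly $c\operatorname{per}(Q)\,t^m$. Hence

$$|g(1)-c\operatorname{per}(Q)\,t^m|\le4y^{m+1}\qquad\text{whenever }y=2(m+1)^2R^2t\le1.$$

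Choose a rational $t_0=2^{-\mathrm{poly}(N)}$, and put $\zeta=ct_0^m$ and $a^2=(2\nu-1)\zeta$. Take $t_0$ small enough that $y\le1$, $4y^{m+1}\le\zeta/8$ and $a^4\le\zeta/8$.

For a fair sign $K$, let $X_\kappa(K)$ be $\sqrt{t_0}$ times a parity vector with coordinate $e_0$ multiplied by $K$. Let $I_\kappa$ and $I_0$ be the information about $K$ in $X_\kappa(K)$ and in $aK$, under unit noise. By (1), $I_+-I_-=g(1)$. Also $0\le a^2/2-I_0\le\cosh(a^2)-1\le a^4$, by (1) and $D\le\mathbb E(L-1)^2$. Therefore $\Theta=I_+-I_--I_0$ satisfies

$$\big|\Theta-\zeta(\operatorname{per}Q-\nu+\tfrac12)\big|\le\zeta/4.\tag{9}$$

**One table with the sign of $\Theta$.** Work with unit noise. Let $F,K$ be independent fair signs. An independent selector $J$ equals each of $1,2,3$ with probability $p$, and equals $0$ otherwise. For $J=0$ both groups are zero. The other cases use the following payloads and bits.

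| $J$ | Payload | Bit |
|---|---|---|
| 1 | $X_+(K)$ | $KF$ |
| 2 | $X_-(F)$ | $F$ |
| 3 | $aF$ | $F$ |

Group 1 contains the payload and a flag for $J$. Group 2 contains a flag for the pair ($J$, bit). Each flag is a coordinate vector of length $M$. All flags and payloads occupy separate coordinates.

Suppose each observer were told its flag exactly. Both would then know $J$, which is independent of $F$. The conditional surpluses in the three rows are $I_+$, $-I_-$ and $-I_0$, so the total surplus would be $p\Theta$.

Nearest-point decoding recovers either flag with error probability at most $6e^{-M^2/8}$. By Fano's inequality, revealing the flags changes each of the three informations by $O(e^{-M^2/16})$. Set $p=1/\lceil3(1+\rho)(M^2+1)\rceil$. An integer $M=\mathrm{poly}(N)$ makes the total change at most $p\zeta/8$. By (9), $|\Delta|\ge p\zeta/8$, and $\Delta>0$ exactly when $\operatorname{per}Q\ge\nu$.

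**Normalization.** Each group has total variance at most $3p(M^2+1)<1/\rho$. Append to each group its own independent fair sign, scaled to bring the variance to $1/\rho$. This changes none of the informations. Centering and multiplying by $\sqrt\rho$ gives a normalized table at $t=1/\rho$. Representing $J$ by a uniform index with $1/p$ values makes the states uniform. There are polynomially many states, and the Gram entries are rationals of polynomial length.

Binary search over $\nu$ now computes the permanent, which is #P-hard (Valiant, 1979).

For the last assertion, exchange $K$ with $F$ in the payloads and $KF$ with $F$ in the bits. This replaces $p\Theta$ by $-p\Theta$. A verifier for positivity could thus check both $\operatorname{per}Q\ge\nu$ and $\operatorname{per}Q<\nu$. This would give $\mathrm P^{\#\mathrm P}\subseteq\mathrm{NP}$. The hierarchy would then collapse, since it lies in $\mathrm P^{\#\mathrm P}$ (Toda, 1991). □

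## 7 Discussion and Conclusion

Within three-index calculations, the third-order certificate of Anonymous (2027) can be improved to sixth order and no further. More indices raise the order only linearly, and no fixed number detects every positive surplus at any given noise level.

These are worst-case results on constructed tables. They leave the published eight-state certificates intact, and we have not evaluated $B^*$ on those transformer states. Theorem 2 needs large tables and high SNR. It shows that constant accuracy over all noise levels requires width $\Omega(\log\log n)$ on tables with at most $n$ states; we do not prove a matching upper bound. Theorem 3 concerns exponentially small margins, so it does not exclude efficient approximation to inverse-polynomial accuracy.
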